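\documentclass[12pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round,authoryear]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Shrinkage in Distributed Multinomial Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The distributed computing (DC) estimator replaces a multinomial logistic
regression by one Poisson regression per choice. It is known to be
inconsistent. This article asks what it estimates instead. With one
covariate, we show that in every sample it ranks the slopes as maximum
likelihood does and shrinks every difference between them. We determine the
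largest possible shrinkage: if $\Delta$ is the largest fitted log odds
ratio, each difference retains at least the fraction $1/\cosh(\Delta/4)$ of
its size, whatever the design and the number of choices. A refinement gives
sharp bounds on the maximum likelihood estimator, and a sharp criterion for
its existence, from the DC output alone. With several covariates, we bound
the relative error of all contrasts independently of the dimensions. We also
prove that, among multivariate designs whose support has an interior, the
Gaussian designs are the only ones under which a contrast is never reversed.
\end{abstract}

\section{Introduction}

\subsection{Motivation and Main Contributions}

A multinomial logit (MNL) model with thousands of choices is expensive to fit
by maximum likelihood. \citet{taddy} proposes to run a separate Poisson
regression for each choice, with the logarithm of the total count as an
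offset. This distributed computing (DC) estimator reproduces the maximum
likelihood estimator (MLE) in saturated models, in models without covariates,
and in models with one binary covariate. Outside these cases, his support for
it is empirical.

\citet{fos} stress that the DC estimator is inconsistent, and they recover the
MLE by iterating on the offsets. In their application to Yelp reviews, the DC
estimator and the iterated estimator select similar top and bottom words but
assign them different magnitudes. This raises a question that, to our
knowledge, has not been studied. Is there an exact relation between the DC
coefficients and the MNL coefficients, and how far can the former distort the
order and the size of the latter?

Our first and main contribution is a sharp answer for one covariate. Let
$\beta_k$ and $t_k$ be the MLE and DC slopes of choice $k$. Let $L$ be the
range of the covariate, and let $D=\max_k\beta_k-\min_k\beta_k$. We prove that
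whenever $\beta_k>\beta_l$,
\begin{equation}\label{eq:intro}
0<t_k-t_l\le\beta_k-\beta_l
\quad\text{and}\quad
\sinh\frac{L(\beta_k-\beta_l)}{4}\le\cosh\frac{LD}{4}\,
\sinh\frac{L(t_k-t_l)}{4}.
\end{equation}
These inequalities hold in every sample in which the MLE exists. They require
neither a correct specification nor any condition on the number of choices or
their frequencies. The last inequality is best possible for each value of
$L$, $D$ and $\beta_k-\beta_l$.

Our second contribution inverts \eqref{eq:intro}. If
$L(\max_kt_k-\min_kt_k)<4\log(1+\sqrt2)$, then the MLE exists, and each of its
contrasts lies in an explicit interval computed from the DC slopes. Neither
the threshold nor the interval can be improved. A researcher can thus bound
the effect of iterating to convergence before running any iteration.

Our third contribution concerns several covariates. Under an exponential
moment condition, the relative error of every contrast is at most a constant
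times the probability-weighted variance of the slopes, once that variance is
small. The constant does not depend on the number of observations, choices or
covariates. The leading term of the error shrinks the slopes on average under
every design. Shrinkage of each individual contrast, at all signal strengths,
is much more special. It holds for Gaussian covariates. For every other design
whose support has an interior, some MNL model has a DC log odds that is
negatively correlated with the true log odds.

\subsection{Related Literature}

\paragraph{Applications}
The DC estimator rests on the multinomial--Poisson transformation
\citep{baker}. \citet{gst} use a penalized version to study congressional
speech, and \citet{kmm} extend it to a hurdle model. With two choices and one
count per individual, each of its regressions is the modified Poisson
regression of \citet{zou}. In that case \eqref{eq:intro} compares the logistic
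slope with the fitted log relative risks of an outcome and of its complement.

\paragraph{Approximate Likelihoods}
The closest results are the three exact cases of \citet{taddy} and the
convergence theory of \citet{fos}. Neither gives the sign or the size of the
error of the DC estimator. \citet{andreas} study log-linear models whose
normalizing constant is forced to be close to one. The DC criterion does this
through a penalty, as noted in Section~\ref{sec:dc}. Their bounds concern the
loss of likelihood, whereas ours concern individual coefficients.

\paragraph{Inequalities}
Several ingredients are classical. The first inequality in \eqref{eq:intro}
comes from the comparison of densities that cross twice \citep{kn,whitt}. The
positive result for Gaussian designs pairs the inequality of \citet{bl} with
the Cram\'er--Rao inequality, as \citet{cp} do for entropic optimal transport.
It also uses Gaussian integration by parts, whose role in misspecified
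regression goes back to \citet{brillinger}; see also \citet{ld}. We know of no
precedent for the hyperbolic inequality in \eqref{eq:intro} or for our
characterization of Gaussian designs.

\paragraph{Organization of the rest of this paper}
Section~\ref{sec:model} expresses the DC slopes as a function of the MNL
slopes. Section~\ref{sec:one} treats one covariate, and Section~\ref{sec:many}
treats several. Section~\ref{sec:num} works through two small samples, and
Section~\ref{sec:end} concludes. Appendix~\ref{app:notation} lists auxiliary
notation, and Appendix~\ref{app:proofs} contains the proofs.

\paragraph{Notations}
Individuals are indexed by $i\le n$ and choices by $k,l\le d$. There are $p$
covariates, not counting the constant. A prime on a vector denotes its
transpose. We write $\|\cdot\|$ for the Euclidean norm of a vector and the
spectral norm of a matrix. A \emph{contrast} is the difference between the
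slopes of two choices.

\section{Multinomial Logistic Regression}\label{sec:model}

Individual $i$ has covariates $X_i\in\R^p$ and counts $C_{i,1},\dots,C_{i,d}$
with total $M_i\ge1$. The MNL choice probabilities are
\[
\pi_k(x)=e^{\alpha_k+\beta_k'x-A(x)},\qquad
A(x)=\log g(x),\qquad g(x)=\sum_{k=1}^de^{\alpha_k+\beta_k'x}.
\]
Only the contrasts $\beta_k-\beta_l$ of the slopes are identified. The Hessian
$\nabla^2A(x)$ is the covariance matrix of $\beta_1,\dots,\beta_d$ under the
weights $\pi_k(x)$, so $A$ is convex. We put
$D=\max_{k,l}\|\beta_k-\beta_l\|$.

\subsection{Maximum Likelihood Estimation (MLE)}

The conditional log-likelihood $\sum_{i,k}C_{i,k}\log\pi_k(X_i)$ is concave. A
parameter value maximizes it if and only if
\begin{equation}\label{eq:mle}
\sum_{i=1}^n\binom{1}{X_i}\bigl\{C_{i,k}-M_i\pi_k(X_i)\bigr\}=0,
\qquad k=1,\dots,d.
\end{equation}

\subsection{Distributed Computing Estimator}\label{sec:dc}

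For each $k=1,\dots,d$, the DC estimator $(a_k,t_k)$ minimizes
\begin{equation}\label{eq:dc}
\sum_{i=1}^n\bigl\{M_ie^{a+t'X_i}-C_{i,k}(a+t'X_i)\bigr\}
\end{equation}
over $(a,t)\in\R^{1+p}$.\footnote{We run all $d$ regressions, as in
\citet{taddy}. \citet{fos} run the first $d-1$ and set the last coefficient
vector to zero. Results on contrasts with $k,l<d$ apply to their version when
its parameter bounds do not bind.} The sum of these criteria over $k$ is the
negative MNL log-likelihood plus the penalty $\sum_iM_i\{e^{A(X_i)}-A(X_i)\}$,
both evaluated at the trial coefficients.

Suppose that the MLE exists. Substituting \eqref{eq:mle} into the first-order
conditions for \eqref{eq:dc} eliminates the counts and leaves
\begin{equation}\label{eq:link}
\int\binom{1}{x}\bigl\{e^{a_k+t_k'x}-\pi_k(x)\bigr\}\,dP(x)=0,
\qquad k=1,\dots,d,
\end{equation}
where $P$ puts mass proportional to $M_i$ on $X_i$. We call $P$ the
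\emph{design}. We study \eqref{eq:link} for a general design under the
following assumption, which is in force throughout.

\begin{assumption}\label{ass}
The probability measure $P$ on $\R^p$ is not concentrated on an affine
hyperplane, and $\int e^{u'x}dP<\infty$ for all $u\in\R^p$.
\end{assumption}

Statements about \eqref{eq:link} have two interpretations. In a sample, $P$ is
as above, $(\alpha,\beta)$ is the MLE, and $(a,t)$ is the DC estimator.
Assumption~\ref{ass} then says only that the regressors have full rank.

In the population, the observations are i.i.d.\ from an MNL model with
coefficients $(\alpha,\beta)$ and $\E[M]<\infty$, and
$P(B)=\E[M1\{X\in B\}]/\E[M]$. Then \eqref{eq:link} is the first-order
condition for the expectation of \eqref{eq:dc}. Minimizers of convex criteria
converge in probability to the unique minimizer of their pointwise limit
\citep[Theorem 2.7]{nm}. Hence $(a,t)$ is the probability limit of the DC
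estimator.

Define
\[
\Phi(t)=\log\int e^{t'x}\,dP(x),\qquad
\Psi(b)=\log\int e^{b'x-A(x)}\,dP(x).
\]

\begin{lemma}\label{lem:T}
The map $T=(\nabla\Phi)^{-1}\circ\nabla\Psi$ is a diffeomorphism of $\R^p$,
with Jacobian $\nabla^2\Phi(T(b))^{-1}\nabla^2\Psi(b)$. Equation
\eqref{eq:link} has a unique solution, and $t_k=T(\beta_k)$ for every $k$.
\end{lemma}

The map $T$ depends on the whole model through $A$, but it is the same for all
choices.

\section{Sharp Bounds with One Covariate}\label{sec:one}

In this section $p=1$. The results also apply stratum by stratum when the
intercept and the covariate are fully interacted with discrete controls.

\subsection{Order and Shrinkage}

\begin{theorem}\label{thm:order}
If $\beta_k=\beta_l$, then $t_k=t_l$. If $\beta_k>\beta_l$, then
$0<t_k-t_l\le\beta_k-\beta_l$, with equality if and only if $P$ has exactly two
support points.
\end{theorem}

Thus the DC estimator of a contrast is consistent if and only if the contrast
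is zero or the covariate is binary. In all other cases its limit has the
correct sign and is too small in absolute value.

\subsection{The Largest Possible Shrinkage}

Let the convex hull of the support of $P$ be an interval of finite length $L$.
Then $LD$ is the largest log odds ratio between two choices and two covariate
values. Let $\overline V$ be the maximum of $A''$ on this interval.

\begin{theorem}\label{thm:sharp}
Let $\beta_k>\beta_l$.

(i) It holds that
\begin{equation}\label{eq:main}
\sinh\frac{L(\beta_k-\beta_l)}{4}\le\cosh\frac{LD}{4}\,
\sinh\frac{L(t_k-t_l)}{4}.
\end{equation}

(ii) It holds that
\[
\frac{t_k-t_l}{\beta_k-\beta_l}\ge
\max\Bigl\{\frac{1}{\cosh(LD/4)},\ e^{-L^2\overline V/8}\Bigr\}.
\]

(iii) Fix $L>0$, $0<\delta\le D$ and $d\ge4$, or $d\ge2$ if $\delta=D$. There
are models with three support points and $\beta_k-\beta_l=\delta$ for which the
ratio of the two sides of \eqref{eq:main} is arbitrarily close to one.
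\end{theorem}

Letting $\delta\to0$ in part (iii) shows that the constant $1/\cosh(LD/4)$ is
optimal for every value of $LD$. The second bound in part (ii) is useful when
the extreme slopes belong to rare choices, because $\overline V$ weights each
choice by its probability.

\subsection{Bounds Computed from the DC Estimator}

Inequality \eqref{eq:main} involves the unknown $D$. Applied to the two extreme
choices, it also bounds $D$ itself. This leads to the following result.

\begin{theorem}\label{thm:cert}
Consider a sample in which the covariate has range $L>0$ and all $d$ criteria
\eqref{eq:dc} attain their minima. Put
\[
S=\sinh\frac{L(\max_kt_k-\min_kt_k)}{4}.
\]

(i) If $S<1$, then the MLE exists, and for $t_k\ge t_l$ it satisfies
\begin{equation}\label{eq:cert}
t_k-t_l\le\beta_k-\beta_l\le
\frac4L\arsinh\left(\frac{\sinh\{L(t_k-t_l)/4\}}{\sqrt{1-S^2}}\right).
\end{equation}

(ii) The lower bound in \eqref{eq:cert} is attained, and the upper bound is
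approached arbitrarily closely. There are samples with $S$ arbitrarily close
to one in which the MLE does not exist.
\end{theorem}

The upper bound is at most $(t_k-t_l)/\sqrt{1-S^2}$. If the largest DC log
odds ratio $L(\max_kt_k-\min_kt_k)$ equals $1$, then passing to the MLE
enlarges no contrast by more than $3.4\%$. If it equals $2$, the figure is
$17.2\%$. The guarantee ends at $4\log(1+\sqrt2)\approx3.525$. None of these
numbers depends on $n$, $d$ or the frequencies of the choices.

\section{Several Covariates}\label{sec:many}

Both estimators are equivariant under invertible affine changes of the
covariates. In this section we therefore take $P$ to have mean zero and
identity covariance matrix. The inner product of two contrasts is then the
covariance, under $P$, of the corresponding log odds.

\subsection{General Designs}

Let $w_k=\pi_k(0)$ be the choice probabilities at the mean of the covariates.
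Normalize the coefficients so that $e^{\alpha_k}=w_k$ and
$\sum_kw_k\beta_k=0$, and put $V=\sum_kw_k\|\beta_k\|^2$.

\begin{theorem}\label{thm:general}
Suppose that $\int e^{u'x}dP\le\kappa$ for all $\|u\|\le2D+2$. There is a
constant $K$, depending only on $\kappa$, such that if $KV\le1$, then for all
$k$ and $l$,
\[
\|t_k-\beta_k\|\le KV\quad\text{and}\quad
\|(t_k-t_l)-(\beta_k-\beta_l)\|\le KV\,\|\beta_k-\beta_l\|.
\]
\end{theorem}

For independent covariates with a common bound, Hoeffding's lemma gives a
value of $\kappa$ that does not depend on $p$. Only the weighted average $V$
has to be small, yet the conclusion covers every pair of choices. In text
data, a small $V$ means that a typical single word says little about the
covariates, although some rare words may say a great deal.

The next theorem identifies the leading term of the error. Let
$B=\sum_kw_k\beta_k\beta_k'$, and let $r(x)$ be the residual from the least
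squares regression of $x'Bx$ on $(1,x)$ under $P$.

\begin{theorem}\label{thm:local}
Let $t_k(\varepsilon)$ be the DC slopes of the model with coefficients
$(\log w_k,\varepsilon\beta_k)$, and let $H=\int r(x)xx'\,dP$. As
$\varepsilon\to0$,
\begin{align*}
t_k(\varepsilon)-t_l(\varepsilon)
&=\varepsilon\bigl(I-\tfrac12\varepsilon^2H\bigr)(\beta_k-\beta_l)
+O(\varepsilon^4),\\
\frac12\sum_{k,l}w_kw_l\|t_k(\varepsilon)-t_l(\varepsilon)\|^2
&=\varepsilon^2V-\varepsilon^4\int r^2\,dP+O(\varepsilon^5).
\end{align*}
\end{theorem}

The last line compares the weighted variance of the DC slopes with the
weighted variance $\varepsilon^2V$ of the MNL slopes. Weak signals are thus
shrunk on average unless $x'Bx$ is affine on the support of $P$. The theorem
also shows that the order $V$ of the relative error in
Theorem~\ref{thm:general} cannot be improved.

\subsection{Gaussian Designs}

Theorem~\ref{thm:order} says that $(t_k-t_l)^2\le(t_k-t_l)(\beta_k-\beta_l)$ for
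every design on the line. We now determine when this property extends to
higher dimensions.

\begin{theorem}\label{thm:gauss}
Let $p\ge2$, and suppose that the support of $P$ contains an open ball. The
following statements are equivalent.

(i) $P$ is Gaussian.

(ii) In every MNL model, $\|t_k-t_l\|^2\le(t_k-t_l)'(\beta_k-\beta_l)$ for all
$k$ and $l$.

(iii) In every MNL model with $d=4p+2$ choices,
$(t_2-t_1)'(\beta_2-\beta_1)\ge0$.

\noindent When they hold, $t_k-t_l=J_{kl}(\beta_k-\beta_l)$ for a symmetric
matrix $J_{kl}$ with eigenvalues between $(1+\sup_x\|\nabla^2A(x)\|)^{-1}$ and
$1$, and
\begin{equation}\label{eq:stein}
t_k=\beta_k-\sum_{l=1}^d\frac{\int\pi_k\pi_l\,dP}{\int\pi_k\,dP}\,\beta_l.
\end{equation}
\end{theorem}

By \eqref{eq:stein}, the DC slope of a word is its MNL slope measured against
the average slope of the words that occur with it. Each choice has its own
baseline, and this is why contrasts are distorted.

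\section{Numerical Illustration}\label{sec:num}

Both examples in this section can be solved in closed form.

Let $d=2$, let the covariate take the values $-1,0,1$, and let the counts at
these values be $(3,1)$, $(2,2)$ and $(1,3)$. Then
$t_2=-t_1=\log\{(1+\sqrt{33})/4\}$ and $S\approx0.547$.
Theorem~\ref{thm:cert} places $\beta_2-\beta_1$ between approximately $1.045$
and $1.227$. The MLE is $\log3\approx1.099$.

The following sample has three choices and two binary covariates.
\begin{center}
\begin{tabular}{ccccc}
\toprule
$(x_1,x_2)$ & Choice 1 & Choice 2 & Choice 3 & $M$\\
\midrule
$(0,0)$ & 2 & 1 & 7 & 10\\
$(1,0)$ & 16 & 10 & 14 & 40\\
$(0,1)$ & 2 & 6 & 2 & 10\\
$(1,1)$ & 8 & 30 & 2 & 40\\
\bottomrule
\end{tabular}
\end{center}
The MNL model fits exactly. Relative to choice 3, the slopes of choices 1 and 2
on $x_1$ are $\log4<\log5$. Since $P$ is a product measure, the DC slopes are
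log ratios of marginal frequencies. They equal $\log(3/2)>\log(10/7)$. A
single control can therefore reverse a ranking, even when it is independent of
the covariate of interest.

\section{Conclusion}\label{sec:end}

With one covariate, the DC estimator is an order-preserving contraction of the
MLE, and \eqref{eq:main} describes the worst case exactly. With several
covariates, its contrasts have small relative error when the weighted variance
of the slopes is small and the design has bounded exponential moments. For
strong signals it can reverse a contrast, and among designs with an interior
only the Gaussian ones rule this out.

All results concern the unpenalized estimator. Applications often choose a
separate lasso penalty for each choice. The map $T$ then varies across
choices, and a different analysis would be needed.

\appendix
\section{Notations and Equalities}\label{app:notation}

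The following are used for $p=1$.
\begin{enumerate}
\item For $b\in\R$, define the probability measures
$dP_b=e^{T(b)x-\Phi(T(b))}dP$ and $dQ_b=e^{bx-A(x)-\Psi(b)}dP$. Both have mean
$m_b=\Psi'(b)$, which is continuous and strictly increasing in $b$. Their
variances are $\Phi''(T(b))$ and $\Psi''(b)$.
\item The density $dQ_b/dP_b$ is $h_b=e^{\lambda_b-A}$, where $\lambda_b$ is an
affine function with slope $\sigma_b=b-T(b)$. Since the means agree,
\begin{equation}\label{eq:orth}
\int(\gamma_0+\gamma_1x)\{1-h_b(x)\}e^{T(b)x}\,dP=0
\quad\text{for all }\gamma_0,\gamma_1\in\R.
\end{equation}
We put $I_b=\{x\in\R:h_b(x)\ge1\}$.
\item The second divided difference
\[
f[x_1,c,x_2]=\frac{1}{x_2-x_1}
\left\{\frac{f(x_2)-f(c)}{x_2-c}-\frac{f(x_1)-f(c)}{x_1-c}\right\}
\]
is symmetric in its three arguments. It equals $f''/2$ at some point of their
convex hull. If $x_1<c<x_2$, then $(x_2-x_1)f[x_1,c,x_2]=\int f''\chi\,dx$,
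where $\chi$ is the tent function on $[x_1,x_2]$ with peak $\chi(c)=1$.
\item On $(0,\infty)$, the function $z^{-1}\sinh z$ increases, while
$z^{-1}\tanh z$ and $z^{-2}\log\cosh z=\int_0^1z^{-1}\tanh(zv)\,dv$ decrease.
\end{enumerate}

\section{Proofs}\label{app:proofs}

\paragraph{Proof of Lemma \ref{lem:T}:}
We use a standard fact about exponential families
\citep[Chapters 7--9]{bn}. Suppose that a measure on $\R^p$ is not
concentrated on an affine hyperplane and has an everywhere finite Laplace
transform. Then the logarithm of the transform is real analytic with positive
definite Hessian, and its gradient is a diffeomorphism of $\R^p$ onto the
interior of the convex hull of the support.

This fact applies to $P$. It also applies to $e^{-A}P$, because
$e^{-A(x)}\le e^{-\alpha_1-\beta_1'x}$. The two measures have the same support,
which proves the first claim. The first equation in \eqref{eq:link} determines
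$a_k$ from $t_k$. Given that equation, the others read
\[
\nabla\Phi(t_k)=\frac{\int x\pi_k\,dP}{\int\pi_k\,dP}=\nabla\Psi(\beta_k).
\]
The second claim follows. \qed

\begin{lemma}\label{lem:cross}
Let $p=1$ and $D>0$, and let $P$ have at least three support points. For every
$b$, the set $I_b$ is a compact interval $[u,v]$, and $1-h_b(x)$ has the sign
of $(x-u)(x-v)$. Moreover, $u<m_b<v$, and both $(-\infty,u)$ and $(v,\infty)$
have positive $P$-measure.
\end{lemma}

\paragraph{Proof of Lemma \ref{lem:cross}:}
The function $\log h_b=\lambda_b-A$ is strictly concave. Hence $1-h_b$ has at
most two zeros and is not $P$-almost everywhere zero. By \eqref{eq:orth}, it
takes both signs. So $\{h_b>1\}$ is a nonempty open interval $(u,v)$.

Suppose that $P((-\infty,u))=0$. Then $v$ is finite, since $1-h_b$ is positive
on a set of positive measure. The function $(x-v)(1-h_b)$ is nonnegative almost
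everywhere and has at most two zeros. This contradicts \eqref{eq:orth}. The
argument on the other side is the same. In particular, $u$ and $v$ are finite.

Finally, Jensen's inequality gives $\log h_b(m_b)\ge\int\log h_b\,dQ_b$. The
right side is the Kullback--Leibler divergence of $Q_b$ from $P_b$, which is
positive. \qed

\paragraph{Proof of Theorem \ref{thm:order}:}
The first claim follows from Lemma~\ref{lem:T}, so assume $D>0$. If $P$ has
two support points, then $A$ agrees with an affine function on the support,
and $T$ is a translation. Otherwise, Lemma~\ref{lem:cross} and the equality of
the means give
\[
\Phi''(T(b))-\Psi''(b)=\int(x-u)(x-v)(1-h_b)\,dP_b>0.
\]
Hence $0<T'(b)<1$ for every $b$. \qed

\begin{lemma}\label{lem:curv}
Let $p=1$ and $D>0$. Write $\beta_-=\min_k\beta_k$ and
$\beta_+=\max_k\beta_k$. Fix $x_1<x_2$, and put $\ell=x_2-x_1$.

(i) There are $\gamma_-,\gamma_+>0$ such that
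$\widetilde A(x)=\log(\gamma_-e^{\beta_-x}+\gamma_+e^{\beta_+x})$ equals $A$ at
$x_1$ and $x_2$ and satisfies $\widetilde A\le A$ on $[x_1,x_2]$.

(ii) For $x_1<c<x_2$, we have
$\ell^2\widetilde A[x_1,c,x_2]\le4\log\cosh(D\ell/4)$.

(iii) For every $c\notin\{x_1,x_2\}$, we have
$\ell^2A[x_1,c,x_2]\le4\log\cosh(D\ell/4)$.
\end{lemma}

\paragraph{Proof of Lemma \ref{lem:curv}:}
In the variable $\xi=e^{Dx}$, the function
$e^{-\beta_-x}g(x)=\sum_ke^{\alpha_k}\xi^{(\beta_k-\beta_-)/D}$ is concave and
strictly increasing, with a positive limit at zero. Its chord between
$e^{Dx_1}$ and $e^{Dx_2}$ therefore has the form $\gamma_-+\gamma_+\xi$ with
$\gamma_\pm>0$. This proves (i).

Up to an additive constant, $\widetilde A'(x)$ equals
$(D/2)\tanh\{D(x-x_0)/2\}$ for some $x_0$. Its increment over an interval of
length $y$ is at most $D\tanh(Dy/4)$. For $0<v<1$, the set $\{\chi>1-v\}$ is an
interval of length $v\ell$. Thus
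\[
\ell^2\widetilde A[x_1,c,x_2]
=\ell\int_0^1\int_{\{\chi>1-v\}}\widetilde A''\,dx\,dv
\le\int_0^1D\ell\tanh\frac{D\ell v}{4}\,dv=4\log\cosh\frac{D\ell}{4},
\]
which is (ii).

If $x_1<c<x_2$, then $A[x_1,c,x_2]\le\widetilde A[x_1,c,x_2]$ by (i), and (iii)
follows. Otherwise the three points have diameter $\ell_*>\ell$. Reordering
them gives $A[x_1,c,x_2]\le4\ell_*^{-2}\log\cosh(D\ell_*/4)$, and this bound
decreases in $\ell_*$. \qed

\begin{lemma}\label{lem:F}
The function $F(y,v)=y\coth(yv)$, with $F(0,v)=1/v$, is even in $y$ and jointly
convex on $\R\times(0,\infty)$.
\end{lemma}

\paragraph{Proof of Lemma \ref{lem:F}:}
Write $F=\eta(z)/v$, where $z=yv$ and $\eta(z)=z\coth z$. The function $\eta$ is
smooth and even, and $\eta''(z)=2(z\coth z-1)/\sinh^2z>0$ for $z\ne0$. For
$y\neq0$, we have $F_{yy}=v\eta''(z)>0$, $F_{yv}=y\eta''(z)$ and
$F_{vv}=2y^3\coth z/\sinh^2z$. The determinant of the Hessian is
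$2y^2\eta''(z)/\sinh^2z>0$. By continuity, the Hessian is positive semidefinite
at $y=0$ as well. \qed

\medskip
The next three lemmas share a setting. We assume that $p=1$, that $D>0$, and
that the support of $P$ has at least three points and has convex hull $[0,1]$.
We fix $b_1<b_2$ and abbreviate the subscript $b_j$ to $j$. We put
\[
\delta=b_2-b_1,\qquad \tau=T(b_2)-T(b_1),\qquad
\sigma=\sigma_2-\sigma_1=\delta-\tau.
\]
Since $0<T'<1$, both $\tau$ and $\sigma$ are positive. Given real numbers $c$
and $z$, define
\[
s(x)=\frac{A(x)-z}{x-c},\qquad
\varphi_j(x)=(x-c)\,e^{T(b_j)(x-c)}\bigl\{1-e^{z+\sigma_j(x-c)-A(x)}\bigr\}.
\]
For $x\ne c$, the last exponent equals $(\sigma_j-s(x))(x-c)$. Hence
$\varphi_j(x)$ has the sign of $s(x)-\sigma_j$.

\begin{lemma}\label{lem:two}
Let $O_-,O_+\subset[0,1]$ have positive $P$-measure, with $O_-$ entirely to the
left of $O_+$. Suppose that $\varphi_1$ and $\varphi_2$ are both negative on
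$O_-$ and both positive on $O_+$, and that
\begin{equation}\label{eq:signs}
\int_{O_-\cup O_+}\varphi_1\,dP\le0\le\int_{O_-\cup O_+}\varphi_2\,dP.
\end{equation}
Then there are $x_1\in O_-$ and $x_2\in O_+$ such that, with $\ell=x_2-x_1$ and
$G=s(x_2)-s(x_1)$,
\[
\sinh(\delta\ell/4)\le e^{G\ell/4}\sinh(\tau\ell/4).
\]
\end{lemma}

\paragraph{Proof of Lemma \ref{lem:two}:}
By \eqref{eq:signs},
\[
\frac{\int_{O_-}|\varphi_2|\,dP}{\int_{O_-}|\varphi_1|\,dP}\le
\frac{\int_{O_+}\varphi_2\,dP}{\int_{O_+}\varphi_1\,dP}.
\]
The two sides are weighted averages of $W=\varphi_2/\varphi_1$. Hence
$W(x_1)\le W(x_2)$ for some $x_1\in O_-$ and $x_2\in O_+$. With $y=x-c$,
\[
W(x)=e^{(\delta+\tau)y/2}\,
\frac{\sinh\{(s(x)-\sigma_2)y/2\}}{\sinh\{(s(x)-\sigma_1)y/2\}}.
\]
Put $y_j=x_j-c$, $u=\sigma_1-s(x_1)>0$ and $v=s(x_2)-\sigma_2>0$, so that
$G=u+v+\sigma$. Taking logarithms in $W(x_1)\le W(x_2)$ and applying
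Lemma~\ref{lem:F}, we obtain
\begin{align*}
\frac{(\delta+\tau)\ell}{2}
&\ge\log\frac{\sinh\{(u+\sigma)y_1/2\}}{\sinh(uy_1/2)}
+\log\frac{\sinh\{(v+\sigma)y_2/2\}}{\sinh(vy_2/2)}\\
&=\int_0^\sigma\Bigl\{F\Bigl(-\frac{y_1}{2},u+w\Bigr)
+F\Bigl(\frac{y_2}{2},v+w\Bigr)\Bigr\}\,dw\\
&\ge2\int_0^\sigma F\Bigl(\frac\ell4,\frac{u+v}{2}+w\Bigr)\,dw
=2\log\frac{\sinh\{(G+\sigma)\ell/8\}}{\sinh\{(G-\sigma)\ell/8\}}.
\end{align*}
Write $E_a=e^{a\ell/4}$. Since $\sigma=\delta-\tau$, this inequality reads
\[
E_\delta E_\tau\ge\frac{E_GE_\delta-E_\tau}{E_GE_\tau-E_\delta}.
\]
The denominator is positive because $G>\sigma$. Clearing it and dividing by
$E_\delta E_\tau$ gives $E_G(E_\tau-E_\tau^{-1})\ge E_\delta-E_\delta^{-1}$,
which is the claim. \qed

\begin{lemma}\label{lem:meet}
If $I_1\cap I_2\ne\emptyset$, then there are distinct $x_1,c,x_2\in[0,1]$ with
$\ell=x_2-x_1>0$ and
\[
\sinh(\delta\ell/4)\le\exp\{\ell^2A[x_1,c,x_2]/4\}\sinh(\tau\ell/4).
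\]
\end{lemma}

\paragraph{Proof of Lemma \ref{lem:meet}:}
Since $m_j\in I_j$, the intervals $I_1$, $I_2$ and $[m_1,m_2]$ intersect
pairwise. They therefore have a common point $c$. Take $z=A(c)$. Then
$e^{z+\sigma_j(x-c)-A(x)}=h_j(x)/h_j(c)$, so $\int\varphi_j\,dP$ is a positive
multiple of $(m_j-c)\{1-1/h_j(c)\}$. As $h_j(c)\ge1$ and $m_1\le c\le m_2$, we
have
\begin{equation}\label{eq:full}
\int\varphi_1\,dP\le0\le\int\varphi_2\,dP.
\end{equation}

The secant slope $s$ is strictly increasing. Let $O_-$ and $O_+$ be the subsets
of $[0,1]\setminus\{c\}$ on which $s<\sigma_1$ and $s>\sigma_2$, respectively.
On the rest of $[0,1]$ we have $\varphi_1\ge0\ge\varphi_2$, so \eqref{eq:full}
implies \eqref{eq:signs}.

If $P(O_-)=0$, then $\varphi_1\ge0$ almost everywhere, and \eqref{eq:full}
forces $\varphi_1=0$ almost everywhere. This is impossible because $\varphi_1$
has at most two zeros. In the same way, $P(O_+)>0$. Lemma~\ref{lem:two} now
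applies, with $G=\ell A[x_1,c,x_2]$. \qed

\begin{lemma}\label{lem:apart}
If $I_1\cap I_2=\emptyset$ and $\tau\le4$, then for some $\ell\in(0,1]$,
\begin{equation}\label{eq:ell}
\sinh(\delta\ell/4)\le\cosh(D\ell/4)\sinh(\tau\ell/4).
\end{equation}
\end{lemma}

\paragraph{Proof of Lemma \ref{lem:apart}:}
Since $m_1<m_2$, we have $c_1<c_2$, where $c_1=\max I_1$ and $c_2=\min I_2$.
At these points,
\[
\lambda_1(c_1)=A(c_1)>\lambda_2(c_1),\qquad
\lambda_2(c_2)=A(c_2)>\lambda_1(c_2).
\]
The two lines thus cross at some $c\in(c_1,c_2)\subset(0,1)$. Take
$z=\lambda_1(c)=\lambda_2(c)$. Then $\varphi_j=(x-c)f_j$, where
$f_j=e^{T(b_j)(x-c)}(1-h_j)$.

Let $O_-=[0,\min I_1)$, $O_+=(\max I_2,1]$ and $O=O_-\cup O_+$. By
Lemma~\ref{lem:cross}, both $O_-$ and $O_+$ have positive measure, and
$f_1,f_2>0$ on $O$. On $[0,1]\setminus O$ we have
$(x-c_1)f_1\ge0\ge(x-c_2)f_2$. So \eqref{eq:orth} gives
\[
\int_O\varphi_1\,dP\le\int_O(x-c_1)f_1\,dP\le0\le
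\int_O(x-c_2)f_2\,dP\le\int_O\varphi_2\,dP.
\]
Lemma~\ref{lem:two} supplies points $x_1<c_1$ and $x_2>c_2$. Let
$\widetilde A$ be the function of Lemma~\ref{lem:curv} for these points.

We claim that $\widetilde A(c)\le z$. The quantity
\[
G=\frac{A(x_2)-z}{x_2-c}+\frac{A(x_1)-z}{c-x_1}
\]
decreases in $z$, so the claim implies $G\le\ell\widetilde A[x_1,c,x_2]$.
Lemmas~\ref{lem:curv}(ii) and \ref{lem:two} then yield \eqref{eq:ell}.

To prove the claim, suppose that $\widetilde A(c)>z$. The function
$\widetilde A$ is convex and satisfies
$\widetilde A(c_j)\le A(c_j)=\lambda_j(c_j)$ for $j=1,2$. Hence
$\sigma_1<\widetilde A'(c)<\sigma_2$. Write
$\widetilde A'(c)=\omega\sigma_1+(1-\omega)\sigma_2$ with $0<\omega<1$. Each
$\sigma_j$ is the slope of the chord of $A$ over $I_j$, so it lies in
$[\beta_-,\beta_+]$.

The function $y\mapsto e^{\widetilde A(c+y)-\widetilde A(c)}$ is the moment
generating function of the law on $\{\beta_-,\beta_+\}$ with mean
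$\widetilde A'(c)$. By convexity of the exponential, it is at least
$\omega e^{\sigma_1y}+(1-\omega)e^{\sigma_2y}$. Therefore
\[
\omega e^{\lambda_1}+(1-\omega)e^{\lambda_2}<e^{\widetilde A}\le e^A
\quad\text{on }[x_1,x_2].
\]
Outside this interval, $h_1<1$ and $h_2<1$. We conclude that
\begin{equation}\label{eq:mix}
\omega h_1+(1-\omega)h_2<1\quad\text{everywhere}.
\end{equation}

Now define, on $[0,1]$,
\[
\rho_1(x)=\frac xc\,e^{T(b_1)(x-c)},\qquad
\rho_2(x)=\frac{1-x}{1-c}\,e^{T(b_2)(x-c)},
\]
and let $Z=\omega\rho_1(1-h_1)+(1-\omega)\rho_2(1-h_2)$. By \eqref{eq:orth},
$\int Z\,dP=0$. The function $\log(\rho_1/\rho_2)$ vanishes at $c$, and its
derivative is $1/x+1/(1-x)-\tau\ge0$. For $x\ge c$, we thus have
$\rho_1\ge\rho_2\ge0$, $\rho_1>0$ and $h_1<1$. By \eqref{eq:mix},
\[
Z=\omega(\rho_1-\rho_2)(1-h_1)+\rho_2\{1-\omega h_1-(1-\omega)h_2\}>0.
\]
For $x\le c$, the same argument applies with the indices exchanged. Hence $Z>0$
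on $[0,1]$, a contradiction. \qed

\paragraph{Proof of Theorem \ref{thm:sharp}:}
If $P$ has two support points, then (i) and (ii) follow from
Theorem~\ref{thm:order}. Otherwise, we transform the covariate affinely so that
the convex hull of its support is $[0,1]$. This leaves $L(\beta_k-\beta_l)$,
$L(t_k-t_l)$, $LD$ and $L^2\overline V$ unchanged.

For (i), take $b_1=\beta_l$ and $b_2=\beta_k$, so that $\delta\le D$. If
$\tau>4$, then
\[
\sinh(\tau/4)>1>\sinh(\delta/4)/\cosh(D/4).
\]
If $\tau\le4$, then \eqref{eq:ell} holds for some $\ell\in(0,1]$. This follows
from Lemmas~\ref{lem:meet} and \ref{lem:curv}(iii) when $I_1$ and $I_2$
intersect, and from Lemma~\ref{lem:apart} when they do not. Rewrite
\eqref{eq:ell} as
\[
\frac{\tanh(\delta\ell/4)}{\ell}\cdot
\frac{\cosh(\delta\ell/4)}{\cosh(D\ell/4)}\le\frac{\sinh(\tau\ell/4)}{\ell}.
\]
Both factors on the left are nonincreasing in $\ell$, and the right side is
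increasing. The inequality therefore holds at $\ell=1$.

For (ii), note that $\delta/\tau\le\sinh(\delta\ell/4)/\sinh(\tau\ell/4)$ for
every $\ell>0$, since $\delta\ge\tau$. The first bound thus follows from (i).
For the second, fix any $b_1$. Since $m_1$ is interior to $I_1$, we have
$m_2\in I_1\cap I_2$ for all $b_2>b_1$ close enough to $b_1$.
Lemma~\ref{lem:meet} and the bound $A[x_1,c,x_2]\le\overline V/2$ give
$\delta/\tau\le e^{\overline V/8}$. Hence $T'\ge e^{-\overline V/8}$
everywhere, and we integrate from $\beta_l$ to $\beta_k$.

For (iii), let $P$ put mass $\varepsilon$ on each of $\pm L/2$ and mass
$1-2\varepsilon$ on zero. Give two choices the intercept $-\log2$ and the
slopes $\pm D/2$, so that $g(x)=\cosh(Dx/2)$. As $\varepsilon\to0$,
\[
\frac{\Phi'(t)}{\varepsilon L}\to\sinh\frac{Lt}{2},\qquad
\frac{\Psi'(b)}{\varepsilon L}\to\frac{\sinh(Lb/2)}{\cosh(LD/4)}.
\]
By monotonicity, $\sinh\{LT(b)/2\}\to\sinh(Lb/2)/\cosh(LD/4)$. Taking
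$b=\pm\delta/2$ gives equality in \eqref{eq:main} in the limit. Finally, add
$d-2$ choices with slopes in $[-D/2,D/2]$, including $\pm\delta/2$ if
$\delta<D$. For fixed $\varepsilon$, their effect on $T$ vanishes as their
intercepts tend to $-\infty$. \qed

\paragraph{Proof of Theorem \ref{thm:cert}:}
Suppose first that the MLE exists. By Theorem~\ref{thm:order}, the same choices
have the extreme slopes under both estimators. Applying \eqref{eq:main} to them
gives $\tanh(LD/4)\le S$. If $S<1$, then $\cosh(LD/4)\le(1-S^2)^{-1/2}$, and
\eqref{eq:cert} follows from Theorems~\ref{thm:order} and \ref{thm:sharp}.

To prove existence, replace $C_{i,k}$ by
$(1-\varepsilon)C_{i,k}+\varepsilon M_i/d$, and normalize
$\alpha_d=\beta_d=0$. The new counts are positive. The negative log-likelihood
is then coercive, so the MLE exists. The derivation of \eqref{eq:link} does not
require integer counts, and $P$ is unchanged.

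Since \eqref{eq:dc} has a minimizer, each original total $\sum_iC_{i,k}$ is
positive, and
\[
t_k=(\Phi')^{-1}\Bigl(\sum_iC_{i,k}X_i\Big/\sum_iC_{i,k}\Bigr).
\]
The DC slopes are thus continuous at $\varepsilon=0$. By the first paragraph,
the perturbed MLE slopes remain bounded as $\varepsilon\to0$. The fitted shares
$\int\pi_k\,dP$ equal the perturbed observed shares, which are bounded away
from zero. As $\pi_k/\pi_d=e^{\alpha_k+\beta_kx}$, the intercepts remain
bounded too. Any limit point solves \eqref{eq:mle} for the original counts.
This proves (i).

For (ii), a binary covariate attains the lower bound. In the models constructed
for Theorem~\ref{thm:sharp}(iii), $S\to\tanh(LD/4)$ and \eqref{eq:main} tends
to equality, so the upper bound is approached. The same is true of large
samples from these models, since both estimators converge to their population
values.

Finally, let $d=2$, and let the counts at $-L/2$, $0$ and $L/2$ be $(1,0)$,
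$(N,N)$ and $(0,1)$, with $N\ge1$. The likelihood is strictly increasing in
$\beta_2-\beta_1$, so the MLE does not exist. The DC slopes satisfy $t_1=-t_2$
and $(N+1)\sinh(Lt_2/2)=N+\cosh(Lt_2/2)$. Hence $S=\sinh(Lt_2/2)\to1$ as
$N\to\infty$. \qed

\paragraph{Proof of Theorem \ref{thm:general}:}
Expectations in this proof are under $P$, and $K_1,K_2$ depend only on
$\kappa$. Note that $\|\beta_k\|\le D$. For $0\le j\le4$ we have
$|z|^j\le24(e^z+e^{-z})$. By the arithmetic--geometric mean inequality, for
unit vectors $u_1,\dots,u_j$ and $\|b\|\le2D+1$,
\begin{equation}\label{eq:mom}
\E\bigl[|u_1'X|\cdots|u_j'X|\,e^{b'X}\bigr]\le48\kappa.
\end{equation}
Jensen's inequality gives $\E e^{b'X}\ge1$. Hence $\nabla^2\Phi$ is
$K_1$-Lipschitz on the ball of radius $D+1$.

We next bound $\nabla^2\Phi$ from below on that ball. Let $Y=u'X$ with
$\|u\|=1$. H\"older's inequality gives
$(\E|Y|)^2\ge1/\E Y^4\ge1/(48\kappa)$. Since $\E Y=0$, we also have
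$\E|Y-a|\ge\E|Y|/2$ for every $a$. By the Cauchy--Schwarz inequality,
\[
u'\nabla^2\Phi(b)u=\min_a\frac{\E[(Y-a)^2e^{b'X}]}{\E e^{b'X}}
\ge\min_a\frac{(\E|Y-a|)^2}{\E e^{b'X}\,\E e^{-b'X}}
\ge c_0,\qquad c_0=\frac{1}{192\kappa^3}.
\]

Our normalization gives $g\ge1$ and
\[
0\le1-\frac1{g(x)}\le g(x)-1
=\sum_kw_k(e^{\beta_k'x}-1-\beta_k'x)
\le\frac12\sum_kw_k(\beta_k'x)^2(1+e^{\beta_k'x}).
\]
Let $\|b\|\le D$. By \eqref{eq:mom}, the functions $\E e^{b'X}$ and
$\E[e^{b'X}/g(X)]$ differ by at most $48\kappa V$. The same bound holds, in
norm, for their gradients and for their Hessians. If $V\le1/(96\kappa)$, both
functions are at least $1/2$, and so
\[
\|\nabla\Psi(b)-\nabla\Phi(b)\|\le K_2V,\qquad
\|\nabla^2\Psi(b)-\nabla^2\Phi(b)\|\le K_2V.
\]

The point $T(b)$ minimizes the convex function
$t\mapsto\Phi(t)-t'\nabla\Psi(b)$. This function has gradient of norm at most
$K_2V$ at $b$, and Hessian at least $c_0I$ on the unit ball around $b$. If
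$K_2V<c_0$, it follows that $\|T(b)-b\|\le K_2V/c_0$. By Lemma~\ref{lem:T},
\[
\|\nabla T(b)-I\|\le c_0^{-1}\|\nabla^2\Psi(b)-\nabla^2\Phi(T(b))\|
\le c_0^{-1}K_2(1+K_1/c_0)V.
\]
Taking $b=\beta_k$ proves the first claim. Integrating $\nabla T$ along the
segment from $\beta_l$ to $\beta_k$ proves the second. \qed

\paragraph{Proof of Theorem \ref{thm:local}:}
Let $g_\varepsilon$ and $T_\varepsilon$ correspond to the scaled model. The pair
$(a,T_\varepsilon(b))$ is determined by
\[
\int\binom1x\bigl\{e^{a+T_\varepsilon(b)'x}-e^{b'x}/g_\varepsilon(x)\bigr\}
\,dP=0.
\]
It is smooth in $(\varepsilon,b)$ by Assumption~\ref{ass} and the implicit
function theorem. At $\varepsilon=0$, the function $1/g_\varepsilon(x)$ and its
first two derivatives in $\varepsilon$ equal $1$, $0$ and $-x'Bx$.
Differentiating twice gives
\[
T_\varepsilon(b)=b-\tfrac12\varepsilon^2\zeta(b)+\varepsilon^3R(\varepsilon,b).
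\]
Here $R$ is smooth, and $\zeta(b)$ is the slope in the least squares regression
of $x'Bx$ on $(1,x)$ under the measure $e^{b'x}dP$.

Differentiate the normal equations of this regression at $b=0$. Since $(1,x)$
has identity second moment matrix, we obtain $\nabla\zeta(0)=H$. Thus
$\nabla T_\varepsilon(b)=I-\varepsilon^2H/2+O(\varepsilon^3)$ for
$b=O(\varepsilon)$. Integrating from $\varepsilon\beta_l$ to
$\varepsilon\beta_k$ proves the first expansion. The second follows from it
because $\frac12\sum_{k,l}w_kw_l(\beta_k-\beta_l)(\beta_k-\beta_l)'=B$ and
$\tr(HB)=\int r(x)\,x'Bx\,dP=\int r^2dP$. \qed

\paragraph{Proof of Theorem \ref{thm:gauss}:}
Suppose that (i) holds. Then $\Phi(t)=\|t\|^2/2$ and $T=\nabla\Psi$. The matrix
$\nabla^2\Psi(b)$ is the covariance of the density proportional to $e^{-U}$,
where $U(x)=\|x\|^2/2+A(x)-b'x$. For smooth, strongly convex $U$, the
Cram\'er--Rao and Brascamp--Lieb inequalities place this covariance between
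$(\E\nabla^2U)^{-1}$ and $\E[(\nabla^2U)^{-1}]$ in the positive semidefinite
order, with expectations under the same density \citep[Lemma 2]{cp}. Therefore
\[
J_{kl}=\int_0^1\nabla^2\Psi\bigl(\beta_l+v(\beta_k-\beta_l)\bigr)\,dv
\]
has its eigenvalues in the stated range. In particular, $J_{kl}-J_{kl}^2$ is
positive semidefinite, which gives (ii). Integration by parts gives
$\int x\pi_k\,dP=\int\nabla\pi_k\,dP$. Since
$\nabla\pi_k=\pi_k(\beta_k-\sum_l\pi_l\beta_l)$, this proves \eqref{eq:stein}.
Clearly (ii) implies (iii).

Suppose that (iii) holds. Let $\mathcal B$ be an open ball in the support of
$P$. The map $\Gamma=(\nabla\Phi)^{-1}$ is defined and continuous on
$\mathcal B$. Fix distinct points $x_1,x_2\in\mathcal B$ and a vector $u$ with
$u'(x_2-x_1)>0$. Put $f_1(x)=0$ and $f_2(x)=u'\{x-(x_1+x_2)/2\}$. Choose
$\varepsilon>0$ with $\varepsilon\|x_2-x_1\|_\infty<u'(x_2-x_1)/2$.

Consider the $4p+2$ affine functions
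\[
f_1,\qquad f_2,\qquad f_j(x)\pm\varepsilon e_i'(x-x_j)
\quad(j=1,2;\ i=1,\dots,p),
\]
where the $e_i$ are the coordinate vectors. Their maximum $f$ satisfies
\[
f(x_j)=f_j(x_j),\qquad f(x)-f_j(x)\ge\varepsilon\|x-x_j\|_\infty,
\qquad j=1,2.
\]
Use $N$ times these functions as the indices $\alpha_k+\beta_k'x$ of an MNL
model. Then $\beta_2-\beta_1=Nu$, and for $j=1,2$,
\[
d^{-1}e^{-N(f-f_j)}\le\pi_j\le e^{-N(f-f_j)}.
\]
Fix $\eta>0$. On $\{\|x-x_j\|_\infty\ge\eta\}$ we have
$\pi_j\le e^{-N\varepsilon\eta}$. On a fixed neighborhood of $x_j$, which has
positive measure, we have $\pi_j\ge d^{-1}e^{-N\varepsilon\eta/2}$. Since $P$ has
a finite first moment and $\eta$ is arbitrary,
$\int x\pi_j\,dP/\int\pi_j\,dP\to x_j$ as $N\to\infty$. Hence
$t_j\to\Gamma(x_j)$, and (iii) gives $u'\{\Gamma(x_2)-\Gamma(x_1)\}\ge0$.

This holds for every $u$ with $u'(x_2-x_1)>0$. Consequently,
\[
\Gamma(x_2)-\Gamma(x_1)=\gamma(x_1,x_2)\,(x_2-x_1)
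\]
for a scalar $\gamma(x_1,x_2)$, which is positive because $\Gamma$ is
injective. Summing this identity around a nondegenerate triangle shows that its
three sides have the same scalar. Since $p\ge2$, any two segments in
$\mathcal B$ are linked by a chain of such triangles, so $\gamma$ is constant.
Thus $\Gamma$ is affine on $\mathcal B$, and $\nabla\Phi$ is affine on the open
set $\Gamma(\mathcal B)$. By analyticity, $\Phi$ is quadratic on $\R^p$, so $P$
is Gaussian. \qed

\begin{thebibliography}{99}

\bibitem[Andreas et al.(2015)]{andreas}
Andreas, J., M. Rabinovich, D. Klein, and M. I. Jordan (2015): ``On the
accuracy of self-normalized log-linear models,'' arXiv:1506.04147.

\bibitem[Baker(1994)]{baker}
Baker, S. G. (1994): ``The multinomial-Poisson transformation,'' \emph{The
Statistician}, 43, 495--504.

\bibitem[Barndorff-Nielsen(1978)]{bn}
Barndorff-Nielsen, O. (1978): \emph{Information and Exponential Families in
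Statistical Theory}, Wiley.

\bibitem[Brascamp and Lieb(1976)]{bl}
Brascamp, H. J. and E. H. Lieb (1976): ``On extensions of the Brunn--Minkowski
and Pr\'ekopa--Leindler theorems, including inequalities for log concave
functions, and with an application to the diffusion equation,'' \emph{Journal
of Functional Analysis}, 22, 366--389.

\bibitem[Brillinger(1983)]{brillinger}
Brillinger, D. R. (1983): ``A generalized linear model with `Gaussian'
regressor variables,'' in \emph{A Festschrift for Erich L. Lehmann},
Wadsworth, 97--114.

\bibitem[Chewi and Pooladian(2022)]{cp}
Chewi, S. and A.-A. Pooladian (2022): ``An entropic generalization of
Caffarelli's contraction theorem via covariance inequalities,''
arXiv:2203.04954.

\bibitem[Fan, Okar, and Shi(2024)]{fos}
Fan, Y., Y. Okar, and X. Shi (2024): ``Iterative distributed multinomial
regression,'' arXiv:2412.01030.

\bibitem[Gentzkow et al.(2019)]{gst}
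Gentzkow, M., J. M. Shapiro, and M. Taddy (2019): ``Measuring group differences
in high-dimensional choices: method and application to congressional speech,''
\emph{Econometrica}, 87, 1307--1340.

\bibitem[Karlin and Novikoff(1963)]{kn}
Karlin, S. and A. Novikoff (1963): ``Generalized convex inequalities,''
\emph{Pacific Journal of Mathematics}, 13, 1251--1279.

\bibitem[Kelly et al.(2019)]{kmm}
Kelly, B. T., A. Manela, and A. Moreira (2019): ``Text selection,'' NBER
Working Paper 26517.

\bibitem[Li and Duan(1989)]{ld}
Li, K.-C. and N. Duan (1989): ``Regression analysis under link violation,''
\emph{Annals of Statistics}, 17, 1009--1052.

\bibitem[Newey and McFadden(1994)]{nm}
Newey, W. K. and D. McFadden (1994): ``Large sample estimation and hypothesis
testing,'' in \emph{Handbook of Econometrics}, vol. 4, Elsevier, 2111--2245.

\bibitem[Taddy(2015)]{taddy}
Taddy, M. (2015): ``Distributed multinomial regression,'' \emph{Annals of
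Applied Statistics}, 9, 1394--1414.

\bibitem[Whitt(1985)]{whitt}
Whitt, W. (1985): ``Uniform conditional variability ordering of probability
distributions,'' \emph{Journal of Applied Probability}, 22, 619--633.

\bibitem[Zou(2004)]{zou}
Zou, G. (2004): ``A modified Poisson regression approach to prospective studies
with binary data,'' \emph{American Journal of Epidemiology}, 159, 702--706.

\end{thebibliography}
\end{document}
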